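# Envelopes and principal components with an unknown link: oracle prediction for normal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can envelope structure improve prediction, and can the whole improvement be obtained from data? We answer these questions for normal predictors and a response that depends on finitely many linear indices through an unknown link. The benchmark is an oracle that knows the link and every parameter of the envelope model except its orientation. We assume that the logarithm of the condition number of the covariance is $o(\sqrt n)$. The number of predictors and the envelope dimension are unrestricted, and no sparsity or eigenvalue gap is needed.

For each fixed link with finite mutual information, one procedure asymptotically predicts a bounded function of the response as well as the oracle does with $(1-\varepsilon)n$ observations, for every $\varepsilon>0$. For each fixed smooth, strictly log-concave link satisfying a moment condition, a polynomial-time procedure based on pooled envelope scores asymptotically matches the oracle with all $n$ observations. This covers logistic, multinomial and Poisson regression, and the Cox model with unknown baseline hazard and independent censoring. Neither procedure is told the link. The restriction on the condition number is sharp, already in logistic regression.

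## 1 Introduction

Envelope methods use the relation between a regression coefficient and the eigenspaces of a covariance matrix (Cook, Li and Chiaromonte, 2010; Cook, Helland and Su, 2013). Cook and Zhang (2015) extended them to generalized linear models and Cox regression. Zhang, Deng and Mai (2022) replaced the usual Grassmannian optimization by NIECE, which ranks principal components by their *envelope scores* and keeps the highest. They proved subspace consistency when the envelope has known dimension and lies in a fixed number of well-separated leading eigenvectors. In high dimensions these eigenvectors must also be sparse.

When the dimension is comparable to the sample size and these conditions fail, the coefficient generally cannot be estimated consistently. The risks of competing methods can then differ by amounts that do not vanish. We study two questions that cover this regime.

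1. Can one procedure extract all the predictive value of an envelope structure, without knowing that structure or the model for the response?
2. Can this be done in polynomial time from envelope scores?

For normal predictors with log condition number $o(\sqrt n)$, Theorem 2 answers the first question for every fixed link with finite mutual information, at the cost of an arbitrarily small fraction of the sample. Theorem 3 answers the second for regular log-concave links, with no such cost. Theorem 4 shows that $o(\sqrt n)$ cannot be weakened.

### 1.1 The envelope model and its oracle

Let $(X_i,Y_i)$, $i=1,\dots,N=n+1$, be independent copies of $(X,Y)$. The response takes values in a Euclidean space $\mathcal Y$, and

$$X\sim N_p(0,\Sigma),\qquad Y\perp\!\!\!\perp X\mid B^\top X,\qquad B^\top\Sigma B=I_d. \tag{1}$$

The *link* is the conditional law of $Y$ given $B^\top X$. It includes the number $d$ of indices and the signal strength. Write $\kappa(\Sigma)$ for the condition number of $\Sigma>0$. Let $\mathcal M(L)$ be the set of all $(p,\Sigma,B)$ in (1) with $\log\kappa(\Sigma)\le L$.

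The envelope $\mathcal E_\Sigma(B)$ is the smallest reducing subspace of $\Sigma$ containing $\mathrm{span}(B)$. If $\Gamma$ is an orthonormal basis of it and $(\Gamma,\Gamma_0)$ is orthogonal, then

$$\Sigma=\Gamma\Omega\Gamma^\top+\Gamma_0\Omega_0\Gamma_0^\top,\qquad B=\Gamma\eta .$$

Our oracle knows the envelope dimension, $\Omega$, $\Omega_0$, $\eta$ and the link. Only $(\Gamma,\Gamma_0)$ is hidden from it.

Fix a measurable $g:\mathcal Y\to[0,1]$, such as a class indicator. A rule $\hat g$ uses $X_1,\dots,X_N$ and $Y_{1:n}=(Y_1,\dots,Y_n)$, and has risk $R_n(\hat g)=E\{g(Y_N)-\hat g\}^2$. The oracle risk is

$$R_n^*=\inf_{\hat g}\ \sup_{O\text{ orthogonal}}R_n(\hat g;\,O\Sigma O^\top,OB).$$

Call a rule *invariant* if it is unchanged when one orthogonal matrix is applied to all the $X_i$. Let $G=(X_i^\top X_k)_{i,k\le N}$.

**Lemma 1.** *The risk $R_n^*$ is attained by $g^*=E\{g(Y_N)\mid G,Y_{1:n}\}$. It is the smallest risk of any invariant rule at the given parameters.*

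Principal component regression, partial least squares, ridge-penalized likelihood and unpenalized likelihood-based envelope estimators are invariant. So is NIECE when it is not combined with a sparsity penalty. None of them can have risk below $R_n^*$, even when tuned with knowledge of the true parameters.

### 1.2 A brief overview of earlier work

Helland, Sæbø and Tjelmeland (2012) approached the relevant components model of linear regression through the rotation group and Bayes rules for invariant priors. Our benchmark follows that idea. Dicker (2012) studied optimal orthogonally equivariant estimation of dense linear signals.

Jacobson and Kwon (2025) used envelope scores to shrink principal components in linear regression. Their method is the closest precursor of ours. Their risk analysis treats the scores as given or independent of the response.

Other recent results compare spectral filters in the linear model. Lecoiu, Mukherjee and Sur (2026) find the optimal filter under spiked covariance. Lu, Goodhill and Hu (2026) approach the optimal filter by Krylov methods. Kim et al. (2026) show that principal component regression dominates monotone filters.

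For nonlinear responses, Barbier et al. (2019) determine optimal errors when the design has independent entries and the prior and link are known. Here the covariance, its alignment with the coefficient, and the link are all unknown. The comparison is with all invariant rules, at each parameter value.

### 1.3 From envelope scores to a prior

In the normal linear model, the response vector can be rotated into the basis of sample principal components without changing the model. Binary or censored responses cannot be rotated in this way. We therefore work with the unobserved $N\times d$ matrix $T$ whose rows are $T_i=B^\top X_i$. Given $G$, the oracle's knowledge of $(\Sigma,B)$ amounts to a prior on $T$.

We show that, after slight smoothing, this prior is within relative entropy $o(n)$ of a mixture of normal laws whose covariance is constant over nearby sample eigenvalues. The statement does not involve the response, so it applies to all links at once. For log-concave links, pooled envelope scores identify the right component of the mixture, and the resulting posterior is log-concave.

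Several ingredients have well-known origins. Pooling is the device of blockwise shrinkage (Efromovich and Pinsker, 1984). Slicing the response comes from Li (1991). The passage from relative entropy to prediction risk follows Yang and Barron (1999). Ledoit and Péché (2011) describe averaged overlaps between sample and population eigenvectors, whereas we need the joint conditional law of $T$.

### 1.4 Notation and organization

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy. The positive part of a symmetric matrix $A$ is $A_+$. Constants $c,C$ are absolute unless a subscript shows their dependence, and may change between occurrences.

Section 2 gives the normal approximation and the algorithm. Section 3 contains the prediction theorems and their applications. Section 4 discusses implementation and limitations. All proofs are in the Supplementary Materials.

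## 2 Pooled envelope scores

### 2.1 A normal approximation for the indices

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $G$, and fix $\sigma,\tau\in(0,1]$. Put two positive eigenvalues in the same *cell* if they give the same value of

$$\Big\lfloor\sqrt N\,\log\Big(\frac{\ell_i-\ell_N}{\ell_1-\ell_N}+e^{-4\tau\sqrt N}\Big)\Big\rfloor. \tag{2}$$

Zero eigenvalues, if present, form one more cell. Let $P_1,\dots,P_J$ be the spectral projections of the cells, with ranks $m_j$. If $\tau\sqrt N\ge1$, then $J\le C\tau N$.

Let $S=(S_1,\dots,S_J)$ be an array of integer $d\times d$ matrices, and put

$$V_j=\sigma^2I_d+S_j^\top S_j/m_j .$$

Let $\varphi_S$ be the normal density on $\mathbb R^{N\times d}$ proportional to $\exp\{-\frac12\sum_j\mathrm{tr}(W^\top P_jWV_j^{-1})\}$. Let $\pi$ be the law under which the entries of $S$ are independent, with probabilities proportional to $e^{-\sqrt\tau|s|}$, $s\in\mathbb Z$. The mixture $\Pi=\sum_S\pi(S)\varphi_S$ does not depend on $(\Sigma,B)$.

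Finally, let $W=T+\sigma\Xi$, where $\Xi$ is an independent standard normal matrix. Write $f(\cdot\mid G)$ for the conditional density of $W$.

**Theorem 1.** *Assume (1), $N\ge3$ and $\max\{\log\kappa(\Sigma),\log N\}\le\tau\sqrt N$. For any random integer array $S$, put*

$$e(S)=\frac1N\,E\sum_j\|S_j^\top S_j-T^\top P_jT\|_F .$$

*Then*

$$\frac1N\,E\log\frac{f(W\mid G)}{\pi(S)\varphi_S(W)}\le C_d\,\sigma^{-2}\{\tau^{1/3}+e(S)\}. \tag{3}$$

*In particular,*

$$\frac1N\,E\,\mathrm{KL}\{f(\cdot\mid G)\,\|\,\Pi\}\le C_d\,\sigma^{-2}\tau^{1/3}. \tag{4}$$

The bounds are free of $p$, the envelope dimension and the eigenvalue gaps. The array $S$ may depend on the data in any way.

### 2.2 The algorithm

Call a set *elementary* if it belongs to the algebra generated by half-open dyadic boxes. A *working model* consists of:

- an integer $d\ge1$ and rationals $\sigma,\tau\in(0,1]$;
- a finite partition of $\mathcal Y$ into elementary slices, with $c(y)$ denoting the slice containing $y$;
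- for each slice $c$, a rational $g_c\in[0,1]$, a rational vector $\phi_c\in\mathbb R^d$ and a positive function $q_c$ on $\mathbb R^d$.

In a *step* model, each $q_c$ takes finitely many rational values on elementary sets. In a *concave* model,

$$\log q_c(w)=\min_l(a_{cl}+b_{cl}^\top w)-\alpha e^{K\|w\|}, \tag{5}$$

with finitely many rational coefficients and rational $\alpha,K>0$. Both families are countable. At sample size $n$ we use the models whose binary description has at most $\log_2\log_2n$ digits, and output $1/2$ if there are none.

Put $v=\lfloor\sqrt n\rfloor$. The *score procedure* carries out Steps 1–3 for each concave model in use.

1. **Components.** Compute the cells (2).
2. **Scores.** Let $\Phi\in\mathbb R^{N\times d}$ have rows $2\phi_{c(Y_i)}$ for $i\le N/2$ and zero rows otherwise. Compute
$$\hat U_j=\Phi^\top P_j\Phi+m_j(I_d-\Phi^\top\Phi/N).$$
Round the entries of $(\hat U_j)_+^{1/2}$ to integers to obtain $\hat S_j$.
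3. **Fit.** For each integer $k\in[N/2,\,n-v]$, form the density proportional to $\varphi_{\hat S}(W)\prod_{i\le k}q_{c(Y_i)}(W_i)$. For $i>n-v$, predict $g(Y_i)$ by the mean of $\min\{1,\sum_cg_cq_c(W_i)\}$ under this density. Each pair of a model and a value of $k$ is one *candidate*.
4. **Combine.** For $s=0,\dots,v$, weight each candidate in proportion to $e^{-\Lambda_s/2}$, where $\Lambda_s$ is its total squared error on observations $n-v+1,\dots,n-v+s$. Output the average of the $v+1$ weighted predictions of $g(Y_N)$.

The *mixture procedure* uses step models, omits Step 2, and replaces $\varphi_{\hat S}$ by $\Pi$ in Step 3.

If $u_i$ is the $i$th eigenvector of $G$, the NIECE score of the $i$th principal component for the response $\Phi$ is proportional to $\ell_i\|\Phi^\top u_i\|^2$. Step 2 thus standardizes the envelope scores and pools them over a cell. The next lemma shows that this recovers the quantities needed in Theorem 1, although the response is nonlinear.

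**Lemma 2.** *Fix a link and a working model with the same $d$. Suppose $a=E(T_1\phi_{c(Y_1)}^\top)$ satisfies $\|a-I_d\|_F\le1$. Then*

$$\limsup_{n\to\infty}\ \sup_{p,\Sigma,B}\ e(\hat S)\le C_d\|a-I_d\|_F+C_{d,\phi}\sqrt\tau .$$

## 3 Oracle prediction in high dimensions

### 3.1 A general theory

Let $\mathcal I$ be the mutual information between $T_1$ and $Y_1$. It is finite whenever the response takes finitely many values.

**Theorem 2.** *Assume (1), and fix any $d$ and any link with $\mathcal I<\infty$. For every $L_n=o(\sqrt n)$ and every $\varepsilon\in(0,1)$, the mixture procedure satisfies*

$$\limsup_{n\to\infty}\ \sup_{\mathcal M(L_n)}\big\{R_n(\hat g)-R^*_{\lfloor(1-\varepsilon)n\rfloor}\big\}\le0 .$$

The procedure does not depend on $d$, the link, $L_n$ or $\varepsilon$. The link may be discontinuous, and the classes in a classification problem may be noiseless.

For the second result, let $\rho(y,t)$ be the density of the law of $Y_1$ given $T_1=t$ with respect to the marginal law $P_Y$.

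**Condition (LC).** The density $\rho$ exists and is positive. For $P_Y$-almost every $y$, the function $t\mapsto\log\rho(y,t)$ is twice continuously differentiable with negative definite Hessian. Moreover, $|\log\rho(y,t)|\le A(y)e^{K_0\|t\|}$ for some $K_0<\infty$ and some $A$ with $EA(Y)^2<\infty$.

**Theorem 3.** *Assume (1), and fix any $d$ and any link satisfying (LC). For every $L_n=o(\sqrt n)$, the score procedure satisfies*

$$\sup_{\mathcal M(L_n)}\{R_n(\hat g)-R_n^*\}=\sup_{\mathcal M(L_n)}E(\hat g-g^*)^2\longrightarrow0 .$$

*A randomized implementation with the same guarantee runs in time polynomial in $n$ and $p$, in real arithmetic.*

Under these conditions, no invariant method has a nonvanishing advantage over the score procedure. This includes a globally optimized envelope likelihood with the correct link and the correct envelope dimension.

### 3.2 Generalized linear models

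**Corollary 1.** *Theorem 3 applies to normal linear, logistic, probit and Poisson regression with any fixed intercept and nonzero signal strength. It also applies to multinomial logistic regression whose matrix of log-odds slopes has rank $d$. For binary $Y$ and $g(y)=y$, the misclassification rate of $1\{\hat g>1/2\}$ exceeds that of the best invariant classifier by $o(1)$, uniformly over $\mathcal M(L_n)$.*

The next theorem shows that the spectral condition in Theorems 2 and 3 is necessary.

**Theorem 4.** *For every $\tau>0$ there are $\gamma,\varepsilon_0>0$ with the following property. Take $d=1$, $P(Y_1=1\mid T_1=t)=(1+e^{-\gamma t})^{-1}$ and $g(y)=y$. For all large $n$, every rule, invariant or not, satisfies*

$$\sup_{\mathcal M(\tau\sqrt n)}\big\{R_n(\hat g)-R^*_{\lfloor n/2\rfloor}\big\}\ge\varepsilon_0 .$$

The threshold has a simple explanation. The data resolve eigenvalues to relative precision about $n^{-1/2}$. A log condition number of order $\sqrt n$ therefore leaves room for order $n$ distinguishable components. Knowing which of them belong to the envelope is then worth a positive fraction of the sample.

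### 3.3 Cox proportional hazards model

Suppose the failure time has cumulative hazard $\Lambda_0(s)e^{\gamma B^\top X}$, where $d=1$ and $\gamma\ne0$. The response consists of the follow-up time and the failure indicator.

**Corollary 2.** *Suppose $\Lambda_0$ is continuous, finite and positive on $(0,\infty)$, with $\Lambda_0(0+)=0$. Suppose the censoring time is positive, finite and independent of the predictors and failure time. Then Theorem 3 applies, with $\gamma$, $\Lambda_0$ and the censoring law fixed but unknown.*

For example, let $g$ indicate that follow-up exceeds $s$. Then $g^*$ is the oracle's survival probability at $s$, multiplied by the probability that censoring occurs after $s$.

## 4 Practical considerations

The slowly growing list of working models is a device for treating all links together. When the link family is known, Steps 1–3 have a simple form: compute one eigendecomposition, pool the scores, and use them as prior variances in a Bayesian regression on all principal components. No envelope dimension is selected. We have not studied finite-sample performance.

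The results have several limits.

- The proofs use normality of the predictors essentially.
- Theorems 2 and 3 are uniform in $(p,\Sigma,B)$ for each fixed link. They give no rate and no uniformity over links.
- We do not claim that the mixture procedure runs in polynomial time.
- Both procedures use the new predictor $X_N$ when forming $G$. They produce predictions and do not estimate the envelope.
- Sparsity in the original coordinates is information about the orientation, which the oracle lacks. When it holds, sparse methods may have risk below $R_n^*$.

# Supplementary Materials

## S1 Proofs for Lemmas 1 and 2

Throughout the proofs we take $\Sigma=\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)$. Then $G=Z\Lambda Z^\top$ and $T=Zb$, where $Z$ is an $N\times p$ standard normal matrix with columns $z_k$, and $b^\top b=I_d$.

### S1.1 Proof for Lemma 1

The law of $(G,Y_{1:N})$ is the same for all orientations, so $g^*$ has constant risk. Give $O$ the Haar prior. Conditionally on $(G,Y_{1:N})$, the design is then uniform among matrices with Gram matrix $G$. Hence $g^*$ is Bayes, and therefore minimax. Every invariant rule has constant risk over orientations, and that risk is at least the Bayes risk. ∎

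### S1.2 Proof for Lemma 2

The matrix $Z(I-bb^\top)$ is independent of $(T,Y_{1:N})$, and its law is invariant under left rotations. Consequently,

$$\text{given }(T,Y_{1:N}),\quad O^\top GO\overset{d}{=}G\quad\text{for every orthogonal }O\text{ with }OT=T. \tag{S1}$$

Write $\Phi=\tilde T+R$, where $\tilde T$ is the projection of $\Phi$ onto the column space of $T$. Then

$$\begin{aligned}\hat U_j-T^\top P_jT={}&(\tilde T^\top P_j\tilde T-T^\top P_jT)+m_j(I_d-\tilde T^\top\tilde T/N)\\&+(\tilde T^\top P_jR+R^\top P_j\tilde T)+(R^\top P_jR-m_jR^\top R/N).\end{aligned}$$

Summed over $j$, the norms of the first two terms are at most

$$\|\tilde T-T\|_F(\|\tilde T\|_F+\|T\|_F)+\|NI_d-\tilde T^\top\tilde T\|_F .$$

The law of this quantity does not depend on $(p,\Sigma,B)$. We have $\tilde T=T\hat a$ with $\hat a\to a$ in probability, and $\|\tilde T\|_F^2+\|R\|_F^2\le C_\phi N$. Its expectation is therefore at most $N\{C_d\|a-I_d\|_F+o(1)\}$.

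In the last two terms, (S1) lets us replace $R$ by $OR$, with $O$ Haar among the orthogonal matrices fixing $T$. Condition on everything except $O$. For $x$ orthogonal to the columns of $T$, the vector $Ox$ is uniform on a sphere in a space of dimension $N-d$. Thus

$$E\|\tilde T^\top P_jOx\|^2\le\frac{\|P_j\tilde T\|_F^2\|x\|^2}{N-d}.$$

Also, $\|P_jOx\|^2$ has mean within $C_d\|x\|^2/N$ of $m_j\|x\|^2/N$, and variance at most $2m_j\|x\|^4/(N-d)^2$. By polarization and Cauchy–Schwarz, these two terms contribute at most $C_{d,\phi}\sqrt{JN}$ in total.

Taking the positive part cannot increase the Frobenius distance to $T^\top P_jT$. Rounding adds at most $C_d\sum_j(1+\|\hat U_j\|_F^{1/2})\le C_{d,\phi}\sqrt{JN}$. Since $J\le C\tau N$ for large $n$, the lemma follows. ∎

## S2 Proofs for Theorem 1

Put $r=\min(N,p)$, $\delta=N^{-1/2}$ and $L=\tau\sqrt N$. In Section S2.1, $N$ exceeds a sufficiently large absolute constant.

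### S2.1 Technical lemmas

The first lemma bounds the cost of rotating sample eigenvectors while the eigenvalues stay fixed. For a number $\mu$, write $\bar G=G-\mu I$ and $\bar\ell_i=\ell_i-\mu$. Inverses are taken on $\mathrm{span}(G)$.

**Lemma S1.** *There are a number $\mu$, a symmetric matrix $M=M(Z)$ and an event $\mathcal A$ determined by $Z$, with $P(\mathcal A^c)\le C\delta$, such that the following hold.*

*(a) On $\mathcal A$ we have $\mu\le\ell_N$ and $0<\bar\ell_1\le Ce^{4L}\bar\ell_r$. Also, $|x^\top Mx|\le CN\|\bar G^{-1}x\|$ for unit vectors $x\in\mathrm{span}(G)$.*

*(b) For almost every $G$ with $\bar\ell_r>0$, let $Q$ be any orthogonal matrix preserving $\mathrm{span}(G)$. Put $H=QGQ^\top-G$ and $\chi=\sqrt N\|H\bar G^{-1}\|_F$. If $\|H\bar G^{-1}\|\le c_0$, a small absolute constant, there is a map $\Psi$ with $\|\Psi(Z)-Z\|_F\le C\chi$ on $\mathcal A$ such that, for all $h\ge0$,*

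$$E\{h(\Psi(Z))\,e^{-\mathrm{tr}(MH)}1_{\mathcal A}\mid G\}\le e^{C\chi^2}E\{h(QZ)\mid G\}. \tag{S2}$$

*Proof.* Let $D=C_0N$, with $C_0$ a large absolute constant.

**Case 1: $p\le D$.** Take $\mu=0$. Let $\mathcal A$ be the event that $\|Z\|^2\le CN$ and the $r$th singular value of $Z$ is at least $1/N$. The least singular value of a standard normal $r\times r$ matrix is below $s$ with probability at most $Cs\sqrt r$ (Edelman, 1988). Applying this to a submatrix gives $P(\mathcal A^c)\le C\delta$. On $\mathcal A$, $\ell_1/\ell_r\le CN^3e^L\le Ce^{4L}$.

Identify $\mathrm{span}(G)$ with $\mathbb R^r$ and write $Z\Lambda^{1/2}=G^{1/2}O^\top$, where $O$ has $r$ orthonormal columns. Define

$$M=\tfrac12O^\top\Lambda^{-1}O=\tfrac12G^{-1/2}ZZ^\top G^{-1/2}.$$

The second expression proves the rest of (a).

Given $G$, the matrix $O$ has density proportional to $e^{-\mathrm{tr}(MG)}$ with respect to the uniform law. Hence $OQ^\top$ has density proportional to $e^{-\mathrm{tr}\{M(G+H)\}}$, with the same normalizing constant. Since $QZ\Lambda^{1/2}=(G+H)^{1/2}(OQ^\top)^\top$, inequality (S2) holds with $\Psi(Z)=(G+H)^{1/2}G^{-1/2}Z$.

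Use an eigenbasis of $G+H$ on the left and one of $G$ on the right. In these bases, $(G+H)^{1/2}-G^{1/2}$ has entries $H_{ik}/(\sqrt{\ell_i}+\sqrt{\ell_k})$. Thus $\|(G+H)^{1/2}G^{-1/2}-I\|_F\le\|HG^{-1}\|_F$, which bounds $\Psi(Z)-Z$ as required.

**Case 2: $p>D$.** Choose $\lambda_*\ge\lambda_p$ so that the numbers $f_k=\min(1,\lambda_k/\lambda_*)$ satisfy $\sum_kf_k^2=D$. Put

$$F=\mathrm{diag}(f_k),\quad A_s=Z\Lambda F^sZ^\top,\quad E_s=ZF^sZ^\top,\quad R_s=A_sA_1^{-1},\quad \mu_0=\mathrm{tr}\{\Lambda(I-F)\}.$$

Let $\mathcal A(t)$ be the set on which

$$\max\big\{\|E_2-DI\|,\ \|E_1-(\mathrm{tr}F)I\|,\ \lambda_*^{-1}\|G-A_1-\mu_0I\|\big\}<tD/4, \tag{S3}$$

and take $\mathcal A=\mathcal A(1)$. Each of the three terms is the norm of a sum $\sum_ka_k(z_kz_k^\top-I)$ with $0\le a_k\le f_k$. Bernstein's inequality and a net bound this norm by $C(\sqrt{ND}+N)$ with probability at least $1-2e^{-N}$ (Vershynin, 2018). So $P(\mathcal A^c)\le6e^{-N}$ if $C_0$ is large.

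Set $\mu=\mu_0-\lambda_*D/2$. Since $\lambda_k=f_k\max(\lambda_k,\lambda_*)$, on $\mathcal A(2)$ we have

$$\tfrac12\lambda_*DI\preceq\lambda_*E_2\preceq A_1\preceq\max(\lambda_1,\lambda_*)E_2,$$

$$0\preceq A_1-A_s\preceq\lambda_*E_2\quad(s\ge2),\qquad 0\preceq\bar G-A_1\preceq\lambda_*DI .$$

These give the eigenvalue bounds in (a). They also give $\|R_2\|,\|R_3\|,\|\bar GA_1^{-1}\|\le4$.

For fixed $H$, let $\Psi$ be the time-one map of the flow

$$\dot Z=KZF,\qquad K=\tfrac12HA_1^{-1}.$$

Along the flow,

$$\dot G=H,\qquad \dot A_s=KA_{s+1}+A_{s+1}K^\top,\qquad \dot E_s=KE_{s+1}+E_{s+1}K^\top .$$

For times in $[0,1]$, as long as the path stays in $\mathcal A(2)$, we have $\|K\|\le Cc_0$ and $\|K\|_F\le C\chi/\sqrt N$. The three terms in (S3) then change at speed at most $Cc_0D$. For small $c_0$, a path started in $\mathcal A$ therefore exists and stays in $\mathcal A(2)$ up to time one. Also, $\|\dot Z\|_F\le\|K\|_F\|E_2\|^{1/2}\le C\chi$.

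Using $\partial A_1/\partial Z_{ik}=\lambda_kf_k(e_iz_k^\top+z_ke_i^\top)$, we find

$$\mathrm{div}(KZF)=\mathrm{tr}K\,\mathrm{tr}F-\mathrm{tr}K\,\mathrm{tr}R_2-\mathrm{tr}(KR_2).$$

The Jacobian of $\Psi$, multiplied by the ratio of the normal densities at $\Psi(Z)$ and $Z$, is thus $\exp(-\int_0^1\theta\,dt)$, where

$$\theta=\mathrm{tr}(K\Theta),\qquad\Theta=E_1-(\mathrm{tr}F)I+(\mathrm{tr}R_2)I+R_2 .$$

Define $M=\frac14(A_1^{-1}\Theta+\Theta^\top A_1^{-1})$, so that $\theta=\mathrm{tr}(MH)$ at time zero. The bounds $\|\Theta\|\le CN$ and $\|A_1^{-1}\bar G\|\le4$ complete the proof of (a).

The identity $K^\top A_1^{-1}=A_1^{-1}K$ yields

$$\dot K=-K(KR_2+R_2K),\qquad\dot R_2=KR_3+R_3K-R_2(KR_2+R_2K).$$

Hence $|\mathrm{tr}(\dot K\Theta)|\le CN\|K\|_F^2$ and $\|\dot\Theta\|_F\le CN\|K\|_F$. It follows that $|\dot\theta|\le C\chi^2$, and so $\int_0^1\theta\,dt\le\mathrm{tr}(MH)+C\chi^2$.

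It remains to pass to conditional laws. The map $Z\mapsto G$ is a submersion on matrices of full row rank. For every positive definite $G$, the coarea formula defines a measure $\nu_G$ on its fibre, and the law of $Z$ is $\int\nu_G\,dG$. The flow is a diffeomorphism onto its image and translates $G$ by $H$. It therefore transforms the fibre measures with the factor just computed:

$$\int_{\mathcal A}h(\Psi(Z))\,e^{-\int_0^1\theta\,dt}\,d\nu_G\le\int h\,d\nu_{G+H}=\int h(QZ)\,d\nu_G .$$

The equality is invariance under $Z\mapsto QZ$. Dividing by the mass of $\nu_G$ proves (S2). ∎

By (2) and part (a), on $\mathcal A$ any two positive eigenvalues in one cell satisfy

$$|\ell_i-\ell_k|\le C\delta\bar\ell_k. \tag{S4}$$

Assign each cell of positive eigenvalues to the *group* $a=\lfloor\delta^{-1}\log\bar\ell\rfloor$, where $\bar\ell$ is its smallest shifted eigenvalue. The shifted eigenvalues of group $a$ lie in $[e^{a\delta},e^{(a+C)\delta}]$. Let $\mathcal V_a$ be the span of its eigenvectors, with dimension $n_a$. The values $x^\top Mx$ over unit vectors $x\in\mathcal V_a$ form an interval. Denote its length by $o_a$ and its midpoint by $\beta_a$.

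The next lemma says that $M$ is nearly scalar on most groups.

**Lemma S2.** *With $\mathcal O=\sum_a\delta e^{a\delta}o_a$, we have $E(\mathcal O1_{\mathcal A})\le CN\sqrt\tau$.*

*Proof.* Condition on a value of $G$ satisfying the eigenvalue bounds in (a). Divide the group indices into at most $CL$ windows, each containing at most $c\sqrt N$ consecutive integers. Within a window, all shifted eigenvalues are within a factor two of one number $\omega$.

Take nonempty groups $a>a'$ in one window, with $s=a-a'$ at least a large absolute constant. For unit vectors $x\in\mathcal V_a$ and $y\in\mathcal V_{a'}$, let $Q=I-(x-y)(x-y)^\top$ be the reflection exchanging them. The corresponding matrix $H=H_{x,y}$ has rank at most two and is supported on $\mathcal V_a+\mathcal V_{a'}$. Its norm is at most $Cs\delta\omega$. For small $c$, (S2) applies with $h=1$ and gives

$$E\{e^{-\mathrm{tr}(MH_{x,y})}1_{\mathcal A}\mid G\}\le e^{Cs^2}.$$

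Let $x,y$ range over symmetric $1/4$-nets of the two unit spheres, of sizes at most $e^{Cn_a}$ and $e^{Cn_{a'}}$. Let $\xi$ be the maximum of $\{-\mathrm{tr}(MH_{x,y})\}_+$ over the nets. Jensen's inequality gives

$$E(\xi1_{\mathcal A}\mid G)\le C(n_a+n_{a'}+s^2). \tag{S5}$$

Write $Gx=\alpha x+x'$ and $Gy=\alpha'y+y'$, with $x'\perp x$ and $y'\perp y$. Then $x'\in\mathcal V_a$, $y'\in\mathcal V_{a'}$, $\|x'\|+\|y'\|\le C\delta\omega$ and $\alpha-\alpha'\ge cs\delta\omega$. Direct calculation gives

$$H_{x,y}=(\alpha-\alpha')(yy^\top-xx^\top)+(x'-y')(y-x)^\top+(y-x)(x'-y')^\top .$$

Averaging over $y$ and $-y$, we obtain

$$\xi\ge(\alpha-\alpha')(x^\top Mx-y^\top My)+2x'^\top Mx+2y'^\top My .$$

The last two terms are at most $C\delta\omega(o_a+o_{a'})$ in absolute value. The nets contain points with $x^\top Mx\ge\beta_a+\frac7{16}o_a$ and $y^\top My\le\beta_{a'}-\frac7{16}o_{a'}$. Since $s$ is large,

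$$\delta\omega\{\beta_a-\beta_{a'}+\tfrac14(o_a+o_{a'})\}\le C\xi/s. \tag{S6}$$

Split each window into residue classes modulo $s_0=\lceil C/\sqrt\tau\rceil$. Sum (S6) over consecutive nonempty groups in one class. The midpoints telescope, and $\delta\omega|\beta_a|\le C\sqrt N$ by (a). The gaps $s$ are at least $s_0$ and sum to at most $\sqrt N$. By (S5), the class contributes at most

$$C\Big(\sqrt N+s_0^{-1}\sum_{a\text{ in the class}}n_a\Big)$$

to $E(\mathcal O1_{\mathcal A}\mid G)$. For a class with only one nonempty group, this bound follows directly from (a). Summing over classes and windows gives $C(s_0L\sqrt N+N/s_0)\le CN\sqrt\tau$. ∎

### S2.2 Proof for Theorem 1

**Step 1: approximate invariance within cells.** Let $\mathcal G$ be the group of orthogonal matrices commuting with every $P_j$. Define $\bar f(W\mid G)=\int_{\mathcal G}f(Q^\top W\mid G)\,dQ$, using Haar measure. We claim that

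$$E\log\{f(W\mid G)/\bar f(W\mid G)\}\le C_d\sigma^{-2}N\sqrt\tau. \tag{S7}$$

Let $\gamma_\sigma$ be the density of $\sigma\Xi$. Bounding $f$ by $\gamma_\sigma(0)$ and applying Jensen's inequality to $\bar f$ gives

$$\log(f/\bar f)\le\sigma^{-2}\{\|W\|_F^2+E(\|T\|_F^2\mid G)\}. \tag{S8}$$

This proves (S7) for bounded $N$, because $\tau\ge N^{-1/2}$.

For large $N$, fix $G$, $W$ and $Q\in\mathcal G$. Only $Q^\top W$ enters $\bar f$. The columns of $P_jW$ and $P_jQ^\top W$ together span at most $2d$ dimensions. We may therefore assume that $Q-I$ has rank at most $2d$ in each cell.

Then $H=QGQ^\top-G$ is block diagonal. Each block has trace zero, rank at most $4d$, and norm at most the width of its cell. The widths of the cells in group $a$ sum to at most $C\delta e^{a\delta}$. Together with (S4), this shows that on $\mathcal A$,

$$\|H\bar G^{-1}\|\le C\delta,\qquad\chi^2\le C_dJ,\qquad|\mathrm{tr}(MH)|\le C_d\mathcal O .$$

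Apply (S2) with $h(Z)=\gamma_\sigma(W-Zb)$. The conditional expectation on its right is $f(Q^\top W\mid G)$. Since $\|\Psi(Z)b-Zb\|_F\le C_d\sqrt J$, we get

$$f(Q^\top W\mid G)\ge f(W\mid G)\,E(e^{-\Upsilon}1_{\mathcal A}\mid G,W),$$

$$\Upsilon=C_d\{\mathcal O+\sigma^{-2}(J+\sqrt J\,\|W-T\|_F)\}.$$

This lower bound does not depend on $Q$, so it also holds for $\bar f$.

Where $P(\mathcal A\mid G,W)\ge1/2$, Jensen's inequality gives $\log(f/\bar f)\le\log2+2E(\Upsilon1_{\mathcal A}\mid G,W)$. By Lemma S2, the expectation of this bound is at most $C_d\sigma^{-2}N\sqrt\tau$. The remaining event has probability at most $C\delta\le C\tau$. On it we use (S8) and Cauchy–Schwarz. This proves (S7).

**Step 2: from invariant laws to normal laws.** Let $\varphi^\circ$ be defined like $\varphi_S$, with covariances $V_j^\circ=\sigma^2I_d+T^\top P_jT/m_j$. Take $Q$ Haar on $\mathcal G$, and let $f_T$ be the density of $QW$ given $(G,T)$. Both $\bar f$ and $\varphi^\circ$ are $\mathcal G$-invariant. Nonnegativity of $\mathrm{KL}(f_T\|\bar f)$ therefore gives

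$$E\log\{\bar f(W\mid G)/\varphi^\circ(W)\}\le E\,\mathrm{KL}(f_T\|\varphi^\circ).$$

Both laws on the right are products over cells. Fix a cell of size $m$, and let $t\in\mathbb R^{m\times d}$ be the corresponding block of $T$. Put $x=\|t\|_F^2/(m\sigma^2)$. We bound the cell's contribution in two ways.

First, convexity in the random rotation bounds it by

$$\tfrac m2\log\det(V_j^\circ/\sigma^2)\le\tfrac{md}2\log(1+x)\le\tfrac{md}2\sqrt x .$$

Second, it is at most $C_dx$. For $m<d$ this follows from the logarithmic bound. For $m\ge d$, take a standard normal $m\times d$ matrix with polar decomposition $\Xi'=O(\Xi'^\top\Xi')^{1/2}$. The matrix $O(t^\top t)^{1/2}$ is a uniform rotation of $t$. Its mean squared distance from $\Xi'(t^\top t/m)^{1/2}$ is at most

$$\|t\|_F^2\,E\|I_d-\Xi'^\top\Xi'/m\|_F^2=\|t\|_F^2\,d(d+1)/m .$$

After normal noise of variance $\sigma^2$ is added to both matrices, joint convexity bounds their relative entropy by this quantity divided by $2\sigma^2$.

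Now $\min(x,m\sqrt x)\le(mx)^{2/3}$. Hölder's inequality gives

$$E\,\mathrm{KL}(f_T\|\varphi^\circ)\le C_d\,E\{J^{1/3}(\|T\|_F^2/\sigma^2)^{2/3}\}\le C_d\sigma^{-2}N\tau^{1/3}. \tag{S9}$$

**Step 3: replacing the covariances.** Both $V_j$ and $V_j^\circ$ dominate $\sigma^2I_d$. Concavity of $\log\det$ gives

$$\log\frac{\varphi^\circ(W)}{\varphi_S(W)}\le C_d\sigma^{-2}\sum_j\big(m_j\|V_j-V_j^\circ\|_F+\|W^\top P_jW-m_jV_j^\circ\|_F\big).$$

The first terms have total expectation $Ne(S)$. Given $Z$, the $j$th of the second terms has expectation at most $C_d(\|P_jT\|_F+\sqrt{m_j})$. Their total expectation is thus at most $C_dN\sqrt\tau$.

Since $|s|\le s^2$ for integers,

$$-\log\pi(S)\le d^2J\log(C/\sqrt\tau)+\sqrt\tau\sum_j\|S_j\|_F^2 .$$

The right side has expectation at most $C_dN\{\sqrt\tau+e(S)\}$. Adding these bounds to (S7) and (S9) proves (3).

For (4), obtain $S_j$ by rounding $(T^\top P_jT)^{1/2}$. Then $e(S)\le C_d\sqrt\tau$ and $\Pi\ge\pi(S)\varphi_S$. ∎

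## S3 Proofs for Theorems 2 and 3

### S3.1 An oracle inequality

Define $R^*_{k,N}=E\,\mathrm{var}\{g(Y_N)\mid G,Y_{1:k}\}$. It is nonincreasing in $k$, and it satisfies $R^*_{k,N}\le R_k^*$ and $R^*_{n,N}=R_n^*$.

Call a working model *proper* if it has the true $d$, each slice has probability $p_c>0$, and $\sum_cq_c\le1$ everywhere. For such a model put

$$\Delta=\mathcal I-E\log\frac{q_{c(Y_1)}(W_1)}{p_{c(Y_1)}},\qquad\Delta_g=E|g(Y_1)-g_{c(Y_1)}| .$$

Neither depends on $(n,p,\Sigma,B)$. For the mixture procedure, let $\Delta_0$ be the left side of (4). For the score procedure, let it be the left side of (3) at $S=\hat S$.

**Lemma S3.** *Fix $\varepsilon\in(0,1/2)$ and a proper working model of the type used by the procedure. For all large $n$, uniformly in $(p,\Sigma,B)$,*

$$R_n(\hat g)\le R^*_{\lfloor(1-\varepsilon)n\rfloor,N}+\frac{2(\Delta_0+\Delta)}\varepsilon+2\Delta_g+\frac{C\log n}{\sqrt n}.$$

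*Proof.* Given $G$, define a comparison law as follows. Draw $S$ from $\pi$ and $W$ from $\varphi_S$. Independently for each $i$, choose slice $c$ with probability $q_c(W_i)$ and draw $Y_i$ from $P_Y$ conditioned on that slice. Assign any unused probability to an extra symbol, at which $g_c$ is zero.

For the score procedure, compare this with the true law of $(\hat S,W,Y_{1:N})$. For the mixture procedure, compare the laws of $(W,Y_{1:N})$. In either case,

$$E\,\mathrm{KL}(\text{true law}\,\|\,\text{comparison law})\le N(\Delta_0+\Delta). \tag{S10}$$

Indeed, the prior contributes $N\Delta_0$. The contribution of the responses can only increase when their true law given $(G,W)$ is replaced by their true law given $(G,W,T)$. It then equals $N\Delta$.

Discard $W$ and apply the chain rule, revealing $\hat S$ first if it is present, and then $Y_1,Y_2,\dots$ in order. For $k\ge N/2$, the array $\hat S$ is a function of $(G,Y_{1:k})$. There are at least $\varepsilon N/2$ integers $k$ in $[(1-\varepsilon)n,\,n-v]$. For one of them, the expected relative entropy between the true and comparison predictive laws of $Y_{k+1}$ is at most $2(\Delta_0+\Delta)/\varepsilon$.

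The prediction in Step 3 is the comparison mean of $g_{c(Y_i)}$. By Pinsker's inequality and exchangeability of the indices $i>k$, this candidate has risk at most $R^*_{k,N}+2(\Delta_0+\Delta)/\varepsilon+2\Delta_g$.

For squared loss on $[0,1]$, exponential weighting at rate $1/2$ among $m$ candidates has cumulative loss within $2\log m$ of the best candidate, on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Apply this to the last $v+1$ observations. Their responses and candidate predictions are exchangeable. By convexity, the risk of Step 4 exceeds that of any candidate by at most $2\log m/(v+1)$. Here $m\le2n\log_2n$. ∎

### S3.2 Proof for Theorem 2

It suffices to consider $\varepsilon<1/2$. Mutual information is the supremum of its values over finite partitions taken from generating algebras (Pinsker, 1964). Choose elementary partitions of $\mathbb R^d$ and $\mathcal Y$ for which the quantized information is close to $\mathcal I$. Refine the second so that $\Delta_g$ can be made small, and merge null slices into other slices.

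Let $q_c(w)$ approximate the probability of slice $c$ given that $T_1$ is in the same partition set as $w$. Choose the values positive and rational, with $\sum_cq_c\le1$. Each $\log q_c$ is bounded and almost everywhere continuous. Hence

$$E\log q_{c(Y_1)}(W_1)\to E\log q_{c(Y_1)}(T_1)\quad\text{as }\sigma\to0 .$$

Thus $\Delta$ and $\Delta_g$ can be made arbitrarily small with a fixed $\sigma>0$.

Next choose $\tau$ so that the bound (4) is arbitrarily small. For large $n$, Theorem 1 applies throughout $\mathcal M(L_n)$. Lemma S3 completes the proof. ∎

### S3.3 Technical lemmas for log-concave links

Assume (LC) in this section. It implies $\mathcal I<\infty$. By dominated convergence,

$$\Delta_\sigma:=E\log\{\rho(Y_1,T_1)/\rho(Y_1,W_1)\}\to0\quad\text{as }\sigma\to0 .$$

Also, $\int\rho(y,w)P_Y(dy)\le1$ for every $w$, by continuity and Fatou's lemma.

**Lemma S4.** *For every $\zeta>0$ there is a proper concave working model such that $\sigma$, $\Delta$, $\Delta_g$ and $\limsup_n\sup_{\mathcal M(L_n)}\Delta_0$ are all at most $\zeta$.*

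*Proof.* Fix a positive integer $K>K_0$. Let $\mathbb B$ be the separable Banach space of continuous functions $\psi$ with $\psi(w)e^{-K\|w\|}\to0$ at infinity, under the corresponding weighted supremum norm. Then $\log\rho(Y,\cdot)$ belongs to $L^2(\mathbb B)$.

For an elementary partition, with null slices merged, put

$$\psi_c=E\{\log\rho(Y,\cdot)\mid c(Y)=c\}.$$

Each $\psi_c$ is concave, and Jensen's inequality gives $\sum_cp_ce^{\psi_c}\le1$. Along refining partitions that generate the Borel sets, martingale convergence gives $\psi_{c(Y)}\to\log\rho(Y,\cdot)$ in $L^2(\mathbb B)$.

Every concave function in $\mathbb B$ is a limit in $\mathbb B$ of minima of finitely many rational affine functions. To see this, take supporting affine functions at a dense sequence of points. Their running minima converge locally uniformly. They lie between the function and the first affine function, which controls the tails. Finally, perturb the coefficients to rationals.

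Approximate $\psi_c+\log p_c$ in this way to within $\alpha$, and define $q_c$ by (5). Then

$$\psi_c-2\alpha e^{K\|w\|}\le\log(q_c/p_c)\le\psi_c .$$

The model is proper. Cauchy–Schwarz gives

$$\Delta\le\Delta_\sigma+C_{d,K}\big\{\alpha+\|\psi_{c(Y)}-\log\rho(Y,\cdot)\|_{L^2(\mathbb B)}\big\}.$$

So $\sigma,\Delta,\Delta_g\le\zeta$ for a fine partition, suitable $g_c$, and small $\alpha,\sigma$.

It remains to choose the scores. The inequality of Brascamp and Lieb (1976) bounds the covariance of a density $e^{-U}$ with $\nabla^2U\succ0$ by $E(\nabla^2U)^{-1}$. Hence $\mathrm{cov}(T_1\mid Y_1)\prec I_d$ almost surely, and $\mathrm{cov}\{E(T_1\mid Y_1)\}\succ0$. For a fine partition, $A=\mathrm{cov}[E\{T_1\mid c(Y_1)\}]$ is therefore nonsingular too.

The choice $\phi_c=A^{-1}E\{T_1\mid c(Y_1)=c\}$ gives $a=I_d$ in Lemma 2. Take a sufficiently close rational approximation to it, and then take $\tau$ small. Lemma 2 and (3) give the bound on $\Delta_0$. ∎

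The next lemma shows that the oracle gains nothing from its last $o(n)$ responses.

**Lemma S5.** *If $k_n\le n$ and $k_n/n\to1$, then $\sup_{\mathcal M(L_n)}(R^*_{k_n,N}-R_n^*)\to0$.*

*Proof.* Fix any sequence of parameters in $\mathcal M(L_n)$, and put $k=k_n+1$. Let $\nu_0$ and $\nu_1$ be the laws of $W$ given $(G,Y_{1:k})$ and $(G,Y_{1:N})$. Let $\nu$ have density

$$e^{-U(W)}\propto\varphi_{\hat S}(W)\prod_{i\le k}\rho(Y_i,W_i).$$

Repeat the argument for (S10), using the kernel $\rho(y,W_i)P_Y(dy)$ for $i\le k$ and $P_Y$ for $i>k$. Under this comparison law, $\nu$ is the posterior of $W$. Convexity and the chain rule give

$$E\,\mathrm{KL}(\nu_0\|\nu)\le E\,\mathrm{KL}(\nu_1\|\nu)\le N\Delta_0+k\Delta_\sigma+(N-k)\mathcal I .$$

Use the models of Lemma S4, letting $\zeta\to0$ sufficiently slowly with $n$. Then $\sigma\to0$ and both expected divergences are $o(N)$.

Let $(W',W'')$ be the optimal quadratic coupling of $\nu_0$ and $\nu_1$. By displacement convexity (McCann, 1997), the differential entropy of $(W'+W'')/2$ is at least the average of the entropies of $\nu_0$ and $\nu_1$. The relative entropy of this midpoint law from $\nu$ is nonnegative. Hence, under the coupling,

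$$E\Big\{\frac{U(W')+U(W'')}2-U\Big(\frac{W'+W''}2\Big)\Big\}\le\frac{\mathrm{KL}(\nu_0\|\nu)+\mathrm{KL}(\nu_1\|\nu)}2 .$$

Let $D_y(w',w'')$ be the same midpoint difference for $-\log\rho(y,\cdot)$. Since $-\log\varphi_{\hat S}$ is convex,

$$\frac1k\sum_{i\le k}E\,D_{Y_i}(W_i',W_i'')\to0 .$$

For almost every $y$, the function $D_y$ is continuous and positive off the diagonal. The law of $Y_i$ is fixed, and $W_i'$ and $W_i''$ each have law $N\{0,(1+\sigma^2)I_d\}$. It follows that $W_i'-W_i''\to0$ in probability for a uniformly chosen $i\le k$. By exchangeability and $\sigma\to0$,

$$d_{BL}\{\mathcal L(T_1\mid G,Y_{1:k}),\ \mathcal L(T_1\mid G,Y_{1:N})\}\to0\quad\text{in probability}, \tag{S11}$$

where $\mathcal L$ denotes a law and $d_{BL}$ the bounded Lipschitz metric.

We now remove $Y_1$ from the conditioning. Let $\mu_0=\mathcal L(T_1\mid G,Y_{2:k})$ and $\mu_1=\mathcal L(T_1\mid G,Y_{2:N})$. Write $\mu^y(dt)\propto\rho(y,t)\mu(dt)$. The two laws in (S11) are $\mu_0^{Y_1}$ and $\mu_1^{Y_1}$.

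The set $\mathcal C_R$ of probability measures with $\int e^{\|t\|^2/4}d\mu\le R$ is weakly compact. By Markov's inequality it contains $\mu_0$ and $\mu_1$ with probability at least $1-C_d/R$. The function $\rho(y,\cdot)$ is positive and continuous, and log-concavity makes its growth at most exponential. So $\mu\mapsto\mu^y$ is continuous and injective on $\mathcal C_R$, and its inverse is uniformly continuous. As the law of $Y_1$ is fixed, (S11) implies $d_{BL}(\mu_0,\mu_1)\to0$ in probability.

Finally, put $\bar g(t)=E\{g(Y_1)\mid T_1=t\}$. By exchangeability,

$$R^*_{k_n,N}-R_n^*=E\Big(\int\bar g\,d\mu_1-\int\bar g\,d\mu_0\Big)^2 .$$

Both random measures have mean $N(0,I_d)$. Approximating $\bar g$ in $L^2\{N(0,I_d)\}$ by bounded Lipschitz functions shows that this tends to zero. ∎

### S3.4 Proof for Theorem 3

By Lemmas S3 and S4, for each small $\varepsilon>0$,

$$R_n(\hat g)\le R^*_{\lfloor(1-\varepsilon)n\rfloor,N}+o(1)$$

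uniformly over $\mathcal M(L_n)$. The same then holds for some sequence $\varepsilon_n\to0$. Lemma S5 gives $R_n(\hat g)\le R_n^*+o(1)$. Since $\hat g$ is a function of $(G,Y_{1:n})$, the difference $R_n(\hat g)-R_n^*$ equals $E(\hat g-g^*)^2$.

For the running time, every integer in a working model in use is at most $\log_2n$. Thus Step 3 involves a density $e^{-U}$ in dimension at most $N\log_2n$. The function $U$ can be evaluated in polynomial time, is $n^{-C}$-strongly convex, and, without its normalizing constant, satisfies $|U|\le n^C$ on the unit ball.

These facts put the minimizer of $U$ within distance $n^C$ of the origin, bound $U(0)-\min U$ and the second moment by $n^C$, and place a ball of radius $n^{-C}$ inside $\{U\le\min U+1\}$. A log-concave density with these properties can be sampled to inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2007).

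Each candidate prediction is the mean of a $[0,1]$-valued function. Polynomially many samples therefore approximate all of them to within $n^{-2}$, with probability at least $1-1/n$. Step 4 is $Cv$-Lipschitz in these predictions under the maximum norm, so the risk changes by $o(1)$. ∎

## S4 Proofs for Corollaries 1 and 2

Suppose the link has a positive density $q(y\mid t)$ with

$$|\log q(y\mid t)-\log q(y\mid0)|\le A_0(y)e^{K_0\|t\|},\qquad EA_0(Y)^4<\infty. \tag{S12}$$

We have $E\rho(Y_1,0)=1$ and $E\{1/\rho(Y_1,T_1)\}=1$. Hence the positive part of $\log\rho(Y_1,0)$ and the negative part of $\log\rho(Y_1,T_1)$ have exponential tails. By (S12), the two logarithms differ by a square-integrable variable. Thus $\log\rho(Y_1,0)$ is square integrable, and the growth bound in (LC) follows.

Each model in Corollary 1 has a negative definite log-likelihood Hessian in $t$ and satisfies (S12) with $A_0(y)$ a multiple of $1+|y|$. The excess misclassification rate is at most $2E|\hat g-g^*|$, which tends to zero.

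In the Cox model, write $y=(s,\iota)$ for the follow-up time and failure indicator. Then

$$\log q(y\mid t)-\log q(y\mid0)=\iota\gamma t-\Lambda_0(s)(e^{\gamma t}-1).$$

The second derivative in $t$ is negative. At the follow-up time, $\Lambda_0(s)e^{\gamma T_1}$ is bounded by a standard exponential variable, so $\Lambda_0(s)$ has all moments. Therefore (S12) holds. ∎

## S5 Proof for Theorem 4

We may assume $\tau\le1/4$. In this section only, $N=\lfloor n/2\rfloor+1$ is the number of points seen by the oracle. Put

$$\delta=N^{-1/2},\qquad p=\lfloor\tau N\rfloor,\qquad\lambda_j=e^{-j\delta},\qquad u=\lfloor\alpha p\rfloor,$$

with $\alpha>0$ chosen below. Then $\log\kappa(\Sigma)\le\tau\sqrt n$. Let $b$ have a uniformly random support $\mathcal S$ of size $u$, and independent equiprobable entries $\pm u^{-1/2}$ on it. We compare risks averaged over $b$, assuming $\gamma\le1$.

**Step 1: locating a population component in the sample spectrum.** The matrix $G_+=\sum_{j=2}^{p+1}\lambda_jz_jz_j^\top$ has the law of $e^{-\delta}G$, and $G\preceq G_++\lambda_1z_1z_1^\top$. Counting eigenvalues above $x$ shows that each interval $(x,xe^\delta]$ contains on average at most one eigenvalue of $G$. By interlacing, it contains on average at most two eigenvalues of $G'=G-\lambda_jz_jz_j^\top$.

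Let $\omega=A\delta$, where $A\ge1$ is fixed. Put $\zeta=x(1+\mathrm i\omega)$ and $F(\ell)=\zeta/(\zeta-\ell)$. Summing over the intervals $(xe^{k\delta},xe^{(k+1)\delta}]$ gives the following bounds for sums over the eigenvalues of $G'$:

$$E\sum|\mathrm{Im}F(\ell)|\le C\sqrt N,\qquad E\sum|F(\ell)|^2\le CN,$$

$$E\sum|\ell F'(\ell)|^2\le CN^2,\qquad E\sum|F(\ell)-1\{\ell\le x\}|\le C\sqrt N\log N .$$

For large $N$ these hold uniformly in $x>0$, with constants independent of $A$.

Let $\xi=z_j^\top F(G')z_j$. Its conditional variance given $G'$ has mean at most $CN$. If $s$ is the least singular value of $Z$, the squared gradient of $\mathrm{tr}F(G')$ is at most $4s^{-2}\sum|\ell F'(\ell)|^2$. Since $p\le N/4$, we have $P(s^2<N/16)\le e^{-cN}$ and $Es^{-4}\le C$. The sum is always bounded by a polynomial in $N$. The normal Poincaré inequality therefore gives $\mathrm{var}\{\mathrm{tr}F(G')\}\le CN$. Altogether,

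$$E|\xi-\mathrm{Re}\,E\xi|^2\le CN,\qquad N/2\le\mathrm{Re}\,E\xi\le2N .$$

By continuity, there is a deterministic $x=x_j\ge N\lambda_j/2$ with $x_j=\lambda_j\mathrm{Re}\,E\xi$. Choose $A$ to be a large absolute constant. Chebyshev's inequality gives $|\lambda_j\xi-x_j|\le\omega x_j/10$ with probability at least $3/4$.

Let $u_i$ be the eigenvectors of $G$ with $\ell_i>0$. The weights $w_i=\lambda_j(u_i^\top z_j)^2/\ell_i$ are the squared $j$th coordinates of the eigenvectors of $\Lambda^{1/2}Z^\top Z\Lambda^{1/2}$, so they sum to one. The Schur complement formula gives

$$\sum_i\frac{w_i}{\zeta-\ell_i}=\frac1{\zeta-\lambda_j\xi}.$$

On the event above, taking imaginary parts yields

$$\sum_iw_i\,\frac{\omega^2x_j^2}{(\ell_i-x_j)^2+\omega^2x_j^2}\ge0.7 .$$

Thus the window $|\ell-x_j|\le2\omega x_j$ carries weight at least $1/2$. The projection of $z_j$ onto the eigenvectors in this window has squared norm at least $N/5$.

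**Step 2: a rule available to the oracle.** Let $P$ be the spectral projection of $G$ for the union of these windows over $j\in\mathcal S$. Its expected rank is at most $C_1u$, with $C_1$ absolute. Replace $P$ by zero if its rank exceeds $4C_1u$. Then $E\|Pz_j\|^2\ge N/10$ for each $j\in\mathcal S$. Averaging over the signs of $b$ gives $E\|PT\|^2\ge N/10$.

Put $y_i=Y_i-1/2$, and predict $Y_N$ by $1/2+\sum_{i<N}P_{Ni}y_i$. This rule is invariant. By exchangeability, its risk is

$$\frac1NE\|(I-P)y+\mathrm{diag}(P)y\|^2\le\frac14-\frac1NE\|Py\|^2+C(EP_{11}^2)^{1/2}.$$

Given its rank, $P$ is uniformly oriented, so the last term is at most $Cu/N$.

Write $y=\hat aT+R$ with $R\perp T$. By (S1), applied to the matrix that fixes $T$ and negates its orthogonal complement, $E\|Py\|^2\ge E(\hat a^2\|PT\|^2)$. Also, $\hat a\to E(T_1y_1)\ge c\gamma$ in probability. Hence there are absolute constants $c_2,C_2>0$ such that

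$$E_bR^*_{\lfloor n/2\rfloor}\le\tfrac14-c_2\gamma^2+C_2\alpha\tau+o(1). \tag{S13}$$

**Step 3: a lower bound for every rule.** Let $b'$, with support $\mathcal S'$, be a draw from the posterior of $b$ given all $n$ training pairs and $\Sigma$. Put $m(t)=(1+e^{-\gamma t})^{-1}-1/2$. With $z$ an independent standard normal vector, the Bayes risk is

$$\tfrac14-E\{m(z^\top b)m(z^\top b')\}\ge\tfrac14-\tfrac{\gamma^2}{16}E|b^\top b'| .$$

The inequality follows from the Hermite expansion, since $m$ is odd and $|m(t)|\le\gamma|t|/4$.

The mutual information between $b$ and the training data is at most $4nEm(T_1)^2\le n\gamma^2/4$. For independent supports, comparison of the hypergeometric and binomial laws gives $\log Ee^{\theta|\mathcal S\cap\mathcal S'|}\le u\alpha e^\theta$ for $\theta>0$. The variational inequality for relative entropy, with $\theta=\log(1/\alpha)$, now yields

$$E|b^\top b'|\le\frac{E|\mathcal S\cap\mathcal S'|}u\le\frac{1+n\gamma^2/(4u)}{\log(1/\alpha)} .$$

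Set $\gamma^2=2C_2\alpha\tau/c_2$. For large $n$ the numerator is bounded by an absolute constant. Choose $\alpha$ so small that $\gamma\le1$ and the Bayes risk is at least $1/4-c_2\gamma^2/4$. By (S13), the average oracle risk is at most $1/4-c_2\gamma^2/2+o(1)$. The theorem follows with $\varepsilon_0=c_2\gamma^2/8$. ∎
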